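# Approximate Q-learning and SARSA(0) under the $\epsilon$-greedy Policy: a Short Pathwise Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gopalan and Thoppe (2022) proved that, under a positive definiteness condition, linear Q-learning and SARSA(0) with $\epsilon$-greedy exploration almost surely stay bounded and approach a connected, internally chain transitive invariant set of a Differential Inclusion (DI). Their proof rests on the general stability and convergence theory of stochastic recursive inclusions. We give a short proof of the full theorem that uses none of this theory. The idea is to remove the noise before proving stability. The coefficients of the update are bounded even if the iterates are not, so their accumulated noise converges, and one affine change of variables absorbs it. Stability then follows from a deterministic one-step inequality, and the DI from a difference quotient. The only probabilistic input is the convergence of an $L^2$-bounded martingale.

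## 1 Introduction

In Reinforcement Learning (RL), the combination of function approximation and greedy action selection can produce oscillating policies, several attractors, and convergence to poor solutions (Gordon, 1996; Young and Sutton, 2020). Sutton (1999) asked for a theory of such behavior. Gopalan and Thoppe (2022) supplied one for Q-learning and SARSA(0) with linear features and $\epsilon$-greedy exploration. This work shows that their main theorem has an elementary proof.

To see where the difficulty lies, write either algorithm as a Stochastic Approximation (SA) scheme in $\mathbb R^d$,

$$\theta_{n+1}=\theta_n+\alpha_n[f(\theta_n)+M_{n+1}],\qquad n\ge0, \tag{1}$$

with stepsize $\alpha_n$ and martingale difference noise $M_{n+1}$. The drift $f$ can jump when the greedy policy changes. The limiting dynamics is therefore the DI

$$\dot\theta(t)\in h(\theta(t)),\qquad h(\theta):=\bigcap_{\delta>0}\overline{\mathrm{co}}\,f(B(\theta,\delta)), \tag{2}$$

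where $\overline{\mathrm{co}}$ is the closed convex hull and $B(\theta,\delta)$ is an open ball.

There are two obstacles in passing from (1) to (2). First, the noise grows with $\|\theta_n\|$. One usually proves stability by one probabilistic argument, and only then controls $\sum_n\alpha_nM_{n+1}$ by another. Second, limits cannot be passed through the discontinuous $f$. The usual remedy takes weak limits of velocities and then uses the upper semicontinuity of $h$.

Our approach avoids the first obstacle by reversing the order. Each sampled update is an affine function of $\theta_n$ with *bounded* coefficients. The stepsize-weighted noise in these coefficients thus forms a convergent series, whatever the iterates do. Let $u_n$ and $U_n$ be the tails of its vector and matrix parts. Then

$$z_n:=\theta_n+u_n-U_n\theta_n \tag{3}$$

follows (1) with the noise deleted, up to a vanishing relative error. This one fact yields both stability and convergence. For the second obstacle, a difference quotient of the interpolated sequence $(z_n)$ is asymptotically an average of nearby values of $f$. Such averages lie in the very sets that define $h$.

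**Related Work:** We describe the known routes to the theorem, and then the sources of our ideas.

Gopalan and Thoppe (2022) verify the hypotheses of three results. These are the convergence theorem for stochastic recursive inclusions (Benaïm et al., 2005; Borkar, 2009, Chapter 5), the stability theorem of Ramaswamy and Bhatnagar (2017), and a stability criterion of Molchanov and Pyatnitskiy (1989). A later version of their paper, *Does DQN Learn?*, adds a replay buffer and a target network, and again builds on Borkar's theory. We treat the original statement.

The shortest earlier route we know of is assembled from standard results. One proves stability by a Lyapunov argument with an almost supermartingale (Robbins and Siegmund, 1971), in the manner of Gordon (2000) for SARSA(0). One then controls the noise and applies Benaïm et al. (2005, Theorem 3.6). Section 3.2 compares our proof with both routes.

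Other works develop the theory in different directions. Meyn (2023) studies the stability of Q-learning through its mean flow. Bianchi and Rios-Zertuche (2021) and Borkar and Shah (2023) describe limiting occupation measures. Goebel and Teel (2026) extend chain transitivity results to hybrid systems.

Our individual devices have precedents. Adding a noise tail to the iterate is the perturbed-state idea (see Kushner and Yin, 2003). Pathwise conditions on the coefficients appear in the study of linear SA with a single mean matrix (Walk and Zsidó, 1989; Kouritzin, 1996). The use of difference quotients to identify limits of approximate solutions is classical for discontinuous differential equations (Filippov, 1988; see also Hájek, 1979). Our construction of chains is the argument of Benaïm and Hirsch (1996) and Benaïm et al. (2005), written directly for the curve at hand. Our contribution is the observation that (3) is available before any bound on the iterates, regardless of how the policy switches, and the short complete proof that results.

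## 2 Setup and Main Result

We first recall the algorithm and assumptions of Gopalan and Thoppe (2022). We then state their theorem and outline our proof.

Consider a Markov decision process with a finite state space $\mathcal S$, a finite totally ordered action space $\mathcal A$, discount factor $\gamma$, transition probabilities $\mathbb P(s'|s,a)$, and rewards $r(s,a,s')$. Action values are approximated by $\Phi\theta$, where $\Phi\in\mathbb R^{|\mathcal S||\mathcal A|\times d}$ has rows $\phi^T(s,a)$. Vector norms are Euclidean.

$\mathcal B_1$. The features and rewards are bounded, and $\Phi$ has full column rank.

The greedy policy at $\theta$ maps $s$ to $\arg\max_a\phi^T(s,a)\theta$, with ties resolved by the order on $\mathcal A$. For $\mathbf a\in\mathcal A^{\mathcal S}$, let $\mathcal P_{\mathbf a}$ be the set of $\theta$ whose greedy policy is $\mathbf a$. These finitely many cones partition $\mathbb R^d$. Fix $\epsilon\in(0,1]$ and $\epsilon'\in[0,1]$. Put
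$$\pi^\epsilon_{\mathbf a}(a|s):=(1-\epsilon)\mathbb 1[a=\mathbf a(s)]+\epsilon/|\mathcal A|,$$
and define $\pi^{\epsilon'}_{\mathbf a}$ likewise.

$\mathcal B_2$. Each $\pi^\epsilon_{\mathbf a}$ induces an ergodic Markov chain on $\mathcal S$. We write $d_{\mathbf a}$ for its stationary distribution.

Let $\mathbf a_n$ be the greedy policy at $\theta_n$, and let $\mathcal F_n$ be generated by $\theta_0$ and the samples before time $n$. Given $\mathcal F_n$, the algorithm draws $(s_n,a_n,s_n',a_n')$ from $\mu_{\mathbf a_n}$, where
$$\mu_{\mathbf a}(s,a,s',a'):=d_{\mathbf a}(s)\,\pi^\epsilon_{\mathbf a}(a|s)\,\mathbb P(s'|s,a)\,\pi^{\epsilon'}_{\mathbf a}(a'|s').$$
It then makes the temporal difference update

$$\theta_{n+1}=\theta_n+\alpha_ng_n,\qquad g_n:=\hat b_n-\hat A_n\theta_n, \tag{4}$$

where
$$\hat b_n:=r(s_n,a_n,s_n')\,\phi(s_n,a_n),\qquad \hat A_n:=\phi(s_n,a_n)\,[\phi(s_n,a_n)-\gamma\phi(s_n',a_n')]^T.$$
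Q-learning is the case $\epsilon'=0$, and SARSA(0) is the case $\epsilon'=\epsilon$.

$\mathcal B_3$. The stepsizes $\alpha_n\ge0$ satisfy $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.

Let $b_{\mathbf a}$ and $A_{\mathbf a}$ be the means of the two coefficients when the sample has law $\mu_{\mathbf a}$. Thus

$$\mathbb E[\hat b_n|\mathcal F_n]=b_{\mathbf a_n},\qquad \mathbb E[\hat A_n|\mathcal F_n]=A_{\mathbf a_n}, \tag{5}$$

and the drift in (1) and (2) is $f(\theta):=b_{\mathbf a}-A_{\mathbf a}\theta$ for $\theta\in\mathcal P_{\mathbf a}$.

$\mathcal B_4$. $\theta^TA_{\mathbf a}\theta>0$ for every $\mathbf a$ and every $\theta\ne0$.

A *solution* of (2) is a locally absolutely continuous curve that satisfies (2) at almost every time. A set $\Gamma$ is *invariant* if each $x\in\Gamma$ admits a solution $\xi:\mathbb R\to\Gamma$ with $\xi(0)=x$.

A compact invariant set $\Gamma$ is *internally chain transitive* if the following holds for all $x,y\in\Gamma$ and $\eta,T>0$. There are $m\ge1$, points $x_0=x,x_1,\dots,x_m=y$ of $\Gamma$, solutions $\xi_i$, and times $\ell_i\ge T$ such that

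$$\xi_i(0)=x_i,\qquad\|\xi_i(\ell_i)-x_{i+1}\|<\eta,\qquad0\le i<m. \tag{6}$$

**Theorem 2.1 (Main Theorem; Gopalan and Thoppe, 2022, Theorem 2.1).** *Under $\mathcal B_1,\dots,\mathcal B_4$, the iterates (4) almost surely satisfy $\sup_n\|\theta_n\|<\infty$ and converge to a compact, connected, internally chain transitive invariant set of (2). This set may depend on the sample path.*

*Proof Outline.* The complete proof is in Appendix A. It has four steps, and only the first involves probability.

1. The change of variables (3) removes the noise.
2. Eventually $\|z_{n+1}\|\le\max\{\|z_n\|,R+1\}$ for a constant $R$. This gives stability.
3. Limits of time shifts of the interpolated $(z_n)$ solve (2). This gives invariance.
4. Cutting the interpolated curve into pieces, and replacing each by such a limit, gives (6).

**Remark 2.2.** The solutions we construct in (6) stay in $\Gamma$ at all times. We therefore also obtain internal chain transitivity in the stricter sense of Benaïm et al. (2005).

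**Remark 2.3.** The proof identifies the almost sure event. The conclusion holds along every sequence of samples for which $\sum_n\alpha_n(\hat b_n-b_{\mathbf a_n})$ and $\sum_n\alpha_n(\hat A_n-A_{\mathbf a_n})$ converge.

**Remark 2.4.** Assumption $\mathcal B_4$ is used only to obtain inequality (9) below. For this, it suffices that $\theta^TA_{\mathbf a}\theta>0$ for the nonzero $\theta$ in the closure of $\mathcal P_{\mathbf a}$.

## 3 Illustration and Comparison

We now display the change of variables in an example, and then list what it saves.

### 3.1 Case study: Gordon's chattering example

Gopalan and Thoppe (2022, Appendix C) write the example of Gordon (1996) as the following recursion in $\mathbb R^3$, where superscripts denote coordinates:

$$\theta_{n+1}=\theta_n+\alpha_n\left(X_n\begin{bmatrix}\theta_n^3-\theta_n^1\\0\\2-\theta_n^3\end{bmatrix}+(1-X_n)\begin{bmatrix}0\\\theta_n^3-\theta_n^2\\1-\theta_n^3\end{bmatrix}\right).$$

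Here $X_n\in\{0,1\}$ has conditional mean $p_n=\epsilon$ if $\theta_n^2>\theta_n^1$ and $p_n=1-\epsilon$ otherwise, with $0<\epsilon<1/2$. The recursion has the form (4)–(5) with bounded coefficients. When the mean of $X_n$ is $p$, the mean matrix has quadratic form
$$p\,(x_1^2-x_1x_3+x_3^2)+(1-p)(x_2^2-x_2x_3+x_3^2),$$
which is positive definite. Our proof uses no other property of the model, so it applies. The change of variables is

$$z_n=\theta_n+\Big(\sum_{k\ge n}\alpha_k(X_k-p_k)\Big)\begin{bmatrix}\theta_n^3-\theta_n^1\\\theta_n^2-\theta_n^3\\1\end{bmatrix}.$$

All the probability in the analysis thus reduces to the convergence of one scalar series. That series converges however often the policy chatters.

### 3.2 Case study: Three routes to the same theorem

The table includes the work done inside the theorems that each route cites.

| Task | Gopalan and Thoppe (2022) | Lyapunov argument and Benaïm et al. (2005) | This work |
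|---|---|---|---|
| Noise | A martingale for the rescaled iterates, then one for the original iterates | A martingale, after a bound on the iterates | One martingale, with no bound on the iterates |
| Stability | A second DI at infinity, its exponential stability, and rescaled trajectories | Almost supermartingale convergence | One pathwise inequality |
| Limits solve the DI | Upper semicontinuity, weak compactness, and passage to strong limits, for both DIs | The same, for one DI | A difference quotient |
| Chains | General limit set theorem | General limit set theorem | One paragraph |

The savings in the first two rows come from (3). Those in the last two come from applying classical arguments directly to the noise-free curve and to the definition of $h$. In particular, we never need to prove that $h$ is upper semicontinuous, or to invoke an existence theorem for DIs.

## 4 Conclusion and Future Directions

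The DI description of $\epsilon$-greedy linear Q-learning and SARSA(0) follows from one change of variables and textbook analysis. The general theorems cover noise that is not affine in the parameter, and we do not reprove them in that generality. They are, however, unnecessary for these algorithms.

A natural next question concerns samples taken along a single trajectory. There (5) fails, and the policy may switch faster than the chain mixes. One would first have to identify the correct averaged coefficients near the boundaries of the greedy regions.

## A Proof of Main Result

We first state the textbook results we need, and then prove Theorem 2.1.

**Theorem A.1** (Martingale convergence; Williams, 1991, Section 12.1). *Let $(D_n)$ be uniformly bounded real random variables, with $D_n$ being $\mathcal F_{n+1}$-measurable and $\mathbb E[D_n|\mathcal F_n]=0$. If $\sum_n\alpha_n^2<\infty$, then $\sum_n\alpha_nD_n$ converges almost surely.*

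**Theorem A.2** (Arzelà–Ascoli). *A uniformly bounded sequence of $L$-Lipschitz curves $\mathbb R\to\mathbb R^d$ has a subsequence that converges, uniformly on bounded intervals, to an $L$-Lipschitz curve.*

We also use two basic facts. A Lipschitz curve is absolutely continuous, and so differentiable almost everywhere. A decreasing intersection of nonempty compact connected subsets of $\mathbb R^d$ is nonempty, compact, and connected.

**Proof of Theorem 2.1.** Put $\rho_n:=1+\|\theta_n\|$. We write $o(\rho_n)$ for a term whose norm divided by $\rho_n$ tends to zero as $n\to\infty$, and similarly $o(\rho_n^2)$. The coefficients in (4) are bounded by $\mathcal B_1$, so $g_n$ and $f(\theta_n)$ are $O(\rho_n)$.

**Step 1: Removing the noise.** By (5) and Theorem A.1, applied entrywise, the series
$$u_n:=\sum_{k\ge n}\alpha_k(\hat b_k-b_{\mathbf a_k}),\qquad U_n:=\sum_{k\ge n}\alpha_k(\hat A_k-A_{\mathbf a_k})$$
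converge almost surely. Fix a sample path on which they do. The rest of the proof is deterministic.

We have $u_n\to0$, $U_n\to0$, and
$$(u_n-u_{n+1})-(U_n-U_{n+1})\theta_n=\alpha_n[g_n-f(\theta_n)].$$
Hence $z_n:=\theta_n+u_n-U_n\theta_n$ satisfies

$$z_{n+1}-z_n=\alpha_ng_n-\alpha_n[g_n-f(\theta_n)]-U_{n+1}(\theta_{n+1}-\theta_n)=\alpha_nv_n, \tag{7}$$

where $v_n:=f(\theta_n)-U_{n+1}g_n$. Since the tails vanish,

$$z_n=\theta_n+o(\rho_n),\qquad v_n=f(\theta_n)+o(\rho_n). \tag{8}$$

**Step 2: Stability.** There are finitely many policies, so $\mathcal B_4$ gives $\lambda,K>0$ with $\theta^Tf(\theta)\le K\|\theta\|-\lambda\|\theta\|^2$ for all $\theta$. Thus there is an $R$ such that

$$2\theta^Tf(\theta)\le-\lambda(1+\|\theta\|)^2\qquad\text{whenever }\|\theta\|\ge R. \tag{9}$$

As $\alpha_n\to0$, (7) and (8) also give $z_{n+1}=\theta_n+o(\rho_n)$. Therefore
$$\|z_{n+1}\|^2-\|z_n\|^2=\alpha_n(z_n+z_{n+1})^Tv_n=\alpha_n\big[2\theta_n^Tf(\theta_n)+o(\rho_n^2)\big].$$

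Let $n$ be large. If $\|\theta_n\|\ge R$, the bracket is negative by (9), so $\|z_{n+1}\|\le\|z_n\|$. If $\|\theta_n\|<R$, then $z_{n+1}=\theta_n+o(\rho_n)$ has norm at most $R+1$. In both cases
$$\|z_{n+1}\|\le\max\{\|z_n\|,R+1\},$$
so $(z_n)$ is bounded. By (8), $\rho_n\le1+\|z_n\|+\rho_n/2$ for large $n$. Hence $(\theta_n)$ is bounded. It follows that $(v_n)$ is bounded and that both errors in (8) tend to zero.

**Step 3: Connectedness and invariance.** Let $t_n:=\sum_{k<n}\alpha_k$, which tends to infinity. For $t\in[t_n,t_{n+1})$, put
$$\bar\theta(t):=\theta_n,\qquad z(t):=z_n+(t-t_n)v_n,$$
and put $z(t):=z_0$ for $t<0$. By (7), the curve $z$ interpolates $(z_n)$. It is bounded and $L$-Lipschitz for some $L>0$. Writing $\dot z$ for its right derivative, (8) gives

$$z(t)-\bar\theta(t)\to0,\qquad\dot z(t)-f(\bar\theta(t))\to0\qquad\text{as }t\to\infty. \tag{10}$$

The bounded sequence $(\theta_n)$ converges to its set $\Gamma$ of limit points. By (8) and (10), these are exactly the limit points of $z(t)$ as $t\to\infty$. So $\Gamma=\bigcap_{t\ge0}\overline{z([t,\infty))}$, which is nonempty, compact, and connected.

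Call $\xi:\mathbb R\to\mathbb R^d$ a *limit curve* if $z(\tau_k+\cdot)\to\xi$ uniformly on bounded intervals for some $\tau_k\to\infty$. Limit curves are $L$-Lipschitz and take values in $\Gamma$. By Theorem A.2, every sequence $\tau_k\to\infty$ has a subsequence that produces a limit curve. In particular, each $x\in\Gamma$ equals $\xi(0)$ for some limit curve $\xi$.

It remains in this step to show that every limit curve $\xi$ solves (2). Fix a time $t$ at which $\xi$ is differentiable, a radius $\delta>0$, and $0<w<\delta/L$. By the second part of (10),
$$\frac{\xi(t+w)-\xi(t)}{w}=\lim_{k\to\infty}\frac1w\int_t^{t+w}f\big(\bar\theta(\tau_k+\sigma)\big)\,d\sigma.$$
By the first part, $\bar\theta(\tau_k+\sigma)\to\xi(\sigma)$ uniformly for $\sigma\in[t,t+w]$. On this interval, $\|\xi(\sigma)-\xi(t)\|\le Lw<\delta$. So, for large $k$, the average on the right is a finite convex combination of values of $f$ on $B(\xi(t),\delta)$.

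The difference quotient therefore lies in the closed set $\overline{\mathrm{co}}\,f(B(\xi(t),\delta))$. Letting $w\downarrow0$ puts $\dot\xi(t)$ in the same set. As $\delta$ was arbitrary, $\dot\xi(t)\in h(\xi(t))$. Hence $\xi$ is a solution, and $\Gamma$ is invariant.

**Step 4: Chain transitivity.** Fix $x,y\in\Gamma$ and $\eta,T>0$. Say that a limit curve $\xi$ *shadows* the time $\tau$ if
$$\|\xi(t)-z(\tau+t)\|<\eta/2\qquad\text{for all }t\in[0,2T].$$
There is a $\tau_*$ such that every $\tau\ge\tau_*$ is shadowed by some limit curve. Otherwise, there would be unshadowed times tending to infinity, and a subsequence would produce a limit curve that shadows infinitely many of them.

Take a limit curve $\xi_0$ with $\xi_0(0)=x$. By definition, it shadows arbitrarily large times; choose one such $\tau\ge\tau_*$. Since $y\in\Gamma$, we can choose $\tau'\ge\tau+T$ with $\|z(\tau')-y\|<\eta/2$. Put
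$$m:=\lfloor(\tau'-\tau)/T\rfloor\ge1,\qquad\ell:=(\tau'-\tau)/m\in[T,2T).$$
For $0<i<m$, let $\xi_i$ be a limit curve that shadows $\tau+i\ell$. Set $x_i:=\xi_i(0)$ for $0\le i<m$, and $x_m:=y$.

For each $0\le i<m$, both $\xi_i(\ell)$ and $x_{i+1}$ are at distance less than $\eta/2$ from $z(\tau+(i+1)\ell)$. Thus $\|\xi_i(\ell)-x_{i+1}\|<\eta$. By Step 3, each $\xi_i$ is a solution lying in $\Gamma$. This proves (6) with $\ell_i=\ell$, and completes the proof. $\blacksquare$
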